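# Limits of Gaussian and reduced models for neuron pairs with weak, time-dependent correlated noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two identical leaky integrate and fire neurons driven by weak, nonnegatively correlated white noise. The mean input lies between reset and threshold. The mean, variance and correlation vary arbitrarily in time within fixed ranges. We determine when the Gaussian approximation gives the correct exponential order of the firing probabilities for all such inputs.

Let $K$ be the ratio of the largest to the smallest variance, multiplied by the corresponding ratio for the distance from the mean to threshold. The condition is $K\le2$ for one cell and $K(1+c_+)\le2$ for the pair, where $c_+<1$ is the largest correlation. Outside this range the approximation cannot be repaired. Over a sufficiently long time window, no model with finitely many state variables depending continuously on the input has the correct exponent.

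For one cell, the best worst-case error in the exponent with $n$ variables is then $n^{-3}$, up to logarithms. With $n$ linear filters it is of order $n^{-1}$. If $K>2$ and the correlation can vary, the error for the pair is at least of order $n^{-2}$.

## 1 Introduction

The response of a population of leaky integrate and fire (LIF) neurons to a changing input is governed by a Fokker–Planck equation. Much effort has gone into replacing this equation by a few variables. Examples include eigenfunction expansions (Mattia and Del Giudice, 2002; Pietras et al., 2020), linear–nonlinear cascades (Ostojic and Brunel, 2011; Augustin et al., 2017), and hazard functions with auxiliary variables (Schwalger, 2021). Fewer tools are available for correlated pairs, although the stationary problem can be treated by a spectral expansion (Deniz and Rotter, 2017).

Rosenbaum et al. (2010) proposed a particularly simple reduction for a pair of cells at low firing rates. They removed the threshold, followed the mean, variance and covariance of the resulting Gaussian density, and computed its flux at threshold. They used the result to compare changes in the input mean, variance and correlation, and noted that it extends to general time-dependent inputs. Here we ask when this approximation has the correct exponential order, and how much is gained by adding variables when it does not.

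We first compute the low noise exponent of the joint firing probability, including reset and refractoriness. For one cell, it is known that the most likely voltage path can touch threshold before a spike (Paninski, 2006; Monasson and Cocco, 2011). We use a two-cell version of this variational problem.

Next we find the exact input ranges in which the Gaussian exponent is always correct. Outside these ranges we prove a lower bound for every model whose state depends continuously on the input. We are not aware of earlier bounds of this kind at low noise.

Finally, we construct a single cell model that attains the bound up to logarithms. We also show that this accuracy is out of reach for a pair when $K>2$ and the input correlation varies. The proofs are given in the appendices.

## 2 Model description

Between spikes, the two voltages obey

$$
dV=(\mu(t)-V)\,dt+\sqrt{2\varepsilon D(t)}\,dB_V,\qquad
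dW=(\mu(t)-W)\,dt+\sqrt{2\varepsilon D(t)}\,dB_W,
$$

where $d\langle B_V,B_W\rangle=c(t)\,dt$ and $\varepsilon$ is small. A cell fires on reaching $1$ and is then held at $V^R$ for a time $\tau\ge0$.

Write $a=1-\mu$. An input $(a,D,c)$ is *admissible* if it is measurable, equals a constant *baseline* $(a_0,D_0,c_0)$ for $t\le0$, and satisfies

$$
0<a_-\le a\le a_+,\qquad 0<D_-\le D\le D_+,\qquad 0\le c_-\le c\le c_+<1 .
$$

We assume that $V^R\le1-a_+$ and that the pair is stationary up to time $0$. Set

$$
K_1=\frac{a_+D_+}{a_-D_-},\qquad K_2=(1+c_+)K_1 .
$$

The response is observed on $[0,T]$. The positive constants $C$ and $\kappa$ depend only on the input ranges, $V^R$, $\tau$ and $T$, and may change from line to line. Throughout, $\varepsilon$ is below a constant of the same kind.

### 2.1 Spiking statistics and the Gaussian approximation

We use bins of width $h=\sqrt\varepsilon$ and define

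$$
\begin{aligned}
L_1(t)&=-\varepsilon\log\Pr\big(V\text{ fires in }[t,t+h]\big),\\
L_2(t,t')&=-\varepsilon\log\Pr\big(V\text{ fires in }[t,t+h],\ W\text{ fires in }[t',t'+h]\big).
\end{aligned}
$$

An error $\delta$ in $L_j$ is a factor $e^{\delta/\varepsilon}$ in the probability. Let

$$
b(t)=\int_{-\infty}^te^sa(s)\,ds,\qquad
\Sigma(t)=\int_{-\infty}^t2e^{2s}D(s)\,ds,\qquad
\Gamma(t)=\int_{-\infty}^tc\,d\Sigma .
$$

Without a threshold, the voltages have mean $m=1-e^{-t}b$, variance $\varepsilon e^{-2t}\Sigma$ and covariance $\varepsilon e^{-2t}\Gamma$. Up to $O(\varepsilon)$, the Gaussian approximation therefore predicts for $L_1$ and $L_2$ the values

$$
G_1(t)=\frac{b(t)^2}{2\Sigma(t)},\qquad
G_2(t,t')=G_1(t')+\frac{(b(t)-\rho b(t'))^2}{2(\Sigma(t)-\rho^2\Sigma(t'))}.
$$

Here $t'\le t$ and $\rho=\Gamma(t')/\Sigma(t')$. (The conditional variance contains the factor $1-\rho^2$, which is printed as $1-\rho$ in the time-dependent formula of Rosenbaum et al.)

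### 2.2 Reduced models

A *reduced model with $n$ variables* has a state $z(s)\in\mathbb R^n$, $0\le s\le T$, with two properties:

1. The state $z(s)$ is a continuous function of the baseline and of the input in $L^1(0,s)$.
2. For $s\le t$, the prediction at time $t$ is determined by $z(s)$ and the input from time $s$ on.

In a model for $L_2(t,t')$, $t'\le t$, the state may also depend on $t'$ once $s>t'$. This allows conditioning on the earlier spike.

All rules may depend on time and on $\varepsilon$, and no bound is placed on their complexity. The definition covers moment closures, truncated expansions and discretizations of the Fokker–Planck equation, provided their unknowns depend continuously on the input.

In a *filter model with $n$ filters*, each prediction is an arbitrary function of $n$ linear functionals of $(a,D,cD)$ and of the input from time $t$ on. The functionals may depend on $t$, $t'$ and $\varepsilon$. The Gaussian approximation belongs to both classes.

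The *error* of a model is the supremum of its deviation from $L_j$ over all admissible inputs and all times in $[0,T]$.

## 3 Firing probabilities at low noise

Call $p$ a *control for time $t$* if it is bounded, nonnegative and nondecreasing on $(-\infty,t]$, and zero afterwards. Define

$$
\mathcal J(p,q)=\int(p+q)\,db-E(p,q),\qquad
E(p,q)=\frac12\int(p^2+2cpq+q^2)\,d\Sigma .
$$

Let $I_1(t)=\sup\mathcal J(p,0)$ and $I_2(t,t')=\sup\mathcal J(p,q)$, where $p$ and $q$ range over controls for $t$ and $t'$. The function $I_2$ is symmetric.

**Theorem 1.** *For $j=1,2$, all admissible inputs and all times in $[0,T]$, we have $|L_j-I_j|\le C\sqrt\varepsilon$.*

For one cell the exponent has a familiar geometric form. Plot $b$ against $\Sigma$ up to time $t$, and let $\hat b$ be the greatest convex minorant of this curve. Then

$$
I_1(t)=\frac12\int_0^{\Sigma(t)}\hat b'(\sigma)^2\,d\sigma . \tag{1}
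$$

The Gaussian approximation replaces the minorant by a single chord.

As an example, fix $a$ and $c$, and let the variance drop from $D_0$ to $kD_0$ at time $0$. The curve then consists of two concave arcs. If $k<1/2$, their junction lies below the chord for $0<t<\log(1/k-1)$. During this time,

$$
I_1(t)=\frac{a^2}{2D_0}\Big(1+\frac1k\tanh\frac t2\Big)
\;>\;\frac{a^2}{2D_0}\,\frac1{k+(1-k)e^{-2t}}=G_1(t).
$$

The Gaussian flux is exponentially too large, because it is dominated by cells that were already above threshold at the step. By Lemma 3 below, the joint probability is overestimated at short lags as soon as $k<(1+c)/2$.

## 4 Accuracy of Gaussian and reduced models

In what follows, $T_0$ is a constant that depends only on the input ranges.

**Theorem 2.** *Let $j=1$ or $j=2$.*

*(a) If $K_j\le2$, then $I_j=G_j$ for every admissible input. The Gaussian approximation of $L_j$ has error at most $C\sqrt\varepsilon$.*

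*(b) If $K_j>2$ and $T\ge T_0$, every reduced model for $L_j$ with $n$ variables has error at least $\kappa n^{-3}-C\sqrt\varepsilon$. Every filter model with $n$ filters has error at least $\kappa n^{-1}-C\sqrt\varepsilon$.*

Thus either the first two moments give the correct exponent, or no finite number of variables does. Modulating the correlation alone always falls under (a). On the other hand, when $c_+$ is close to $1$, a small modulation of the mean or variance puts the joint response under (b).

### 4.1 Attainable accuracy

**Theorem 3.** *For any input ranges as in Section 2 and any $n\ge2$, there is a reduced model for $L_1$ with $n$ variables and error at most $C(n^{-3}\log^4n+\sqrt\varepsilon)$. For both $L_1$ and $L_2$ there are filter models with $n$ filters and error at most $C(n^{-1}+\sqrt\varepsilon)$. These are also reduced models with $n$ variables.*

As $\varepsilon\to0$, the filter bound in Theorem 2(b) is therefore sharp in order. The general bound for one cell is sharp up to logarithms.

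### 4.2 A stronger bound for the joint response

**Theorem 4.** *Suppose that $K_1>2$, $c_-<c_+$ and $T\ge T_0$. Every reduced model for $L_2$ with $n$ variables has error at least $\kappa n^{-2}-C\sqrt\varepsilon$.*

The difference between one cell and two is geometric. One cell retains the lower convex hull of the plane curve $(\Sigma,b)$. Its later firing probabilities read the vertices of this hull, in the reverse of the order in which they were written. A pair retains part of the convex hull of the space curve $(\Sigma,\Gamma,b)$. An oscillating correlation winds this curve into a thin coil with a two-dimensional array of vertices, and the two spike times select one of them.

## 5 Discussion

The threshold in Theorem 2 lies within the range of inputs used in practice. Rosenbaum et al. (2010) illustrate the single cell response with variances $0.03$ and $0.04$, for which $K_1=4/3$. They illustrate the joint response with variances $0.1$ and $0.2$ and correlation $0.1$, for which $K_2=2.2$. In the low noise limit, a downward step in the latter ratio is enough to make the Gaussian exponent wrong.

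The bounds also restrict models whose size grows as the noise decreases. Under Theorem 2(b), predicting the probabilities within a fixed factor requires $n\ge\kappa\varepsilon^{-1/6}$ variables, or $n\ge\kappa\varepsilon^{-1/2}$ filters. Under Theorem 4 it requires $n\ge\kappa\varepsilon^{-1/4}$ variables. We do not claim that these powers of $\varepsilon$ are optimal.

Our results concern the worst input at low noise, and do not conflict with the good performance of reduced models at moderate rates. We have not determined the optimal order for general pair models. In the setting of Theorem 4 it lies between $n^{-2}$ and $n^{-1}$.

## Appendix A. The variational problem

We regard $dp$ as a finite measure on $[-\infty,t]$, with an atom of size $p(-\infty)$ at $-\infty$. For continuous $g$ with $g(-\infty)=0$, integration by parts gives

$$
\int p\,dg=\int\big(g(t)-g(s)\big)\,dp(s). \tag{2}
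$$

To a pair of controls we associate the paths

$$
x(s)=\int_{-\infty}^s(p+cq)\,d\Sigma,\qquad y(s)=\int_{-\infty}^s(q+cp)\,d\Sigma .
$$

Let $R=a_+/D_-$. For $t\ge0$ and $s\le t$,

$$
b(t)-b(s)\le R\,\big(\Sigma(t)-\Sigma(s)\big). \tag{3}
$$

**Lemma 1.** *The supremum $I_2(t,t')$ is attained by controls bounded by $R$. A pair $(p,q)$ is optimal if and only if*

- *$x\le b$ up to time $t$, with equality at $t$ and $dp$-almost everywhere, and*
- *$y\le b$ up to time $t'$, with equality at $t'$ and $dq$-almost everywhere.*

*In that case $I_2=E(p,q)=\frac12\int(p+q)\,db$. The same holds for $I_1$, with $q=0$ and only the first condition.*

*Proof.* The excess $(p-R)^+$ is a control, so (2) and (3) give $\int(p-R)^+db\le R\int(p-R)^+d\Sigma$. Since $c\ge0$, truncating $p$ at $R$ does not decrease $\mathcal J$. The same is true of $q$. Helly's theorem and dominated convergence now give a maximizer.

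Suppose the two conditions hold. By concavity,

$$
\mathcal J(\tilde p,\tilde q)-\mathcal J(p,q)\le\int(\tilde p-p)\,d(b-x)+\int(\tilde q-q)\,d(b-y).
$$

The right side is nonpositive by (2), so $(p,q)$ is optimal. Equation (2) also gives $\int(p+q)\,db=\int p\,dx+\int q\,dy=2E$.

Conversely, let $(p,q)$ be optimal, and put $e_V=(x-b)(t)$ and $e_W=(y-b)(t')$. Adding a small atom to $dp$ shows that $x-b\le e_V$ on $[-\infty,t]$. In particular $e_V\ge0$. Rescaling $p$ shows that equality holds $dp$-almost everywhere. The same applies to $y$, so it remains to prove that $e_V=e_W=0$.

If not, we may assume by symmetry that $e_V\ge e_W$ and $e_V>0$. Let $s_0$ be the first time at which $x-b=e_V$. Then $p=0$ before $s_0$, and hence

$$
0<x(s_0)\le c_+\,y(\min(s_0,t'))\le c_+\big(b(s_0)+e_W\big)\le c_+\,x(s_0).
$$

This is impossible. For $I_1$, the contradiction is that $x(s_0)=0$. ∎

For a fixed time $t_0\ge0$, define

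$$
\phi(r,Q)=\min_{-\infty\le s\le t_0}(b-Q\Gamma-r\Sigma)(s),\qquad F(P,Q)=\int_0^P\phi(r,Q)\,dr .
$$

**Lemma 2.** *Suppose that $g=b-Q\Gamma\ge0$ up to time $t_0$. Let $s_r$ be the first minimizer in $\phi(r,Q)$, and let $p(s)$ be the length of $\{r\in[0,P]:s_r<s\}$. Then $\int_{-\infty}^sp\,d\Sigma\le g(s)$ for $s\le t_0$, with equality $dp$-almost everywhere. Moreover,*

$$
\int_{-\infty}^{t_0}\big(p\,dg-\tfrac12p^2\,d\Sigma\big)=Pg(t_0)-\tfrac12P^2\Sigma(t_0)-F(P,Q). \tag{4}
$$

*Proof.* Let $\hat g$ be the greatest convex minorant of $g$ as a function of $\Sigma$. It starts at $0$ and is nondecreasing. Its supporting line of slope $r$ touches $g$ at $s_r$. Thus $s_r$ is nondecreasing in $r$, and $p=\min(P,\hat g')$ almost everywhere. This gives the inequality, with equality at every $s_r$ with $r\le P$. These points carry $dp$.

To obtain (4), substitute $p(s)=\int_0^P1_{s>s_r}\,dr$ and $\frac12p(s)^2=\int_0^Pr\,1_{s>s_r}\,dr$. ∎

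By (3), $\hat b'\le R$. Taking $Q=0$ and $P=R$ in Lemma 2 and applying Lemma 1 gives (1), as well as

$$
I_1(t_0)=Rb(t_0)-\tfrac12R^2\Sigma(t_0)-\int_0^R\phi(r,0)\,dr. \tag{5}
$$

These statements about $I_1$ hold for any positive baseline with $a_0/D_0\le R$, whether or not it is admissible, since (3) remains true.

**Lemma 3.** *We have $I_2(t,0)=a_0^2/(2D_0)+I_1^*(t)$, where $I_1^*$ is computed with the same input after time $0$ and with $(a_0,D_0)$ replaced by $\big((1-c_0)a_0,\,(1-c_0^2)D_0\big)$.*

*Proof.* Before time $0$, the slope $db/d\Sigma$ decreases and the controls increase. Replace each control there by its $d\Sigma$-average. By the integral inequalities of Chebyshev and Jensen, this does not decrease $\mathcal J$. In both problems we may thus take constant controls before time $0$.

The contribution of constants $p_0,q_0$ to $\mathcal J$ is

$$
\frac{a_0^2}{2D_0}+\Big[(1-c_0)a_0p_0-\tfrac12(1-c_0^2)D_0p_0^2\Big]-\frac{D_0}2\Big(q_0+c_0p_0-\frac{a_0}{D_0}\Big)^2 .
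$$

The bracket is the corresponding contribution to $I_1^*$. It is largest at $p_0=a_0/((1+c_0)D_0)$, and any larger $p_0$ can be lowered to this value. The last term then vanishes for some $q_0\ge0$. ∎

## Appendix B. Proof of Theorem 1

We use two facts about centered Gaussian laws (see Ledoux, 1996).

- If $Z$ is a bounded separable Gaussian process with variances at most $v$, then $\log\mathbb Ee^{\lambda\sup Z}\le\lambda\,\mathbb E\sup Z+\lambda^2v/2$.
- If $A$ is a symmetric Borel set and $w$ has Cameron–Martin norm $\|w\|$, then $\Pr(w+A)\ge e^{-\|w\|^2/2}\Pr(A)$.

We treat $j=2$. For $j=1$, set $q=0$ and ignore $W$. Let $(p,q)$ be optimal and bounded by $R$, and put

$$
X(s)=e^s\big(V(s)-m(s)\big),\qquad M_V(s)=\int_{-\infty}^se^r\sqrt{2\varepsilon D(r)}\,dB_V(r).
$$

Between a release from reset and the next spike, $dX=dM_V$ and $X\le b$. The spike occurs when $X=b$. At release $X\le0$, since $V^R\le m$. We define $M_W$ in the same way.

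### B.1 Upper bound on the probability

Suppose that $V$ fires at $t_V\in[t,t+h]$, and let $s_V$ be the preceding release time. For every $s\le t$,

$$
M_V(t_V)-M_V(\max(s,s_V))\ge b(t)-b(s).
$$

This follows from $X(s)\le b(s)$ when $s\ge s_V$, and from $X(s_V)\le0$ otherwise. Integrating against $dp$ gives $\int_{s_V}^{t_V}\bar p\,dM_V\ge\int p\,db$, where $\bar p$ extends $p$ by its final value up to $t+h$. The same holds for $W$.

Joint firing therefore implies $\sup Z\ge\int(p+q)\,db$, where

$$
Z=\int_{s_1}^{t_1}\bar p\,dM_V+\int_{s_2}^{t_2}\bar q\,dM_W,\qquad s_1\le t_1\le t+h,\quad s_2\le t_2\le t'+h .
$$

Since $p,q,c\ge0$, all variances of $Z$ are at most $\varepsilon(2E(p,q)+Ch)$. Doob's inequality gives $\mathbb E\sup Z\le Ch$. Markov's inequality and the first Gaussian fact, with $\lambda=1/\varepsilon$, yield $L_2\ge I_2-Ch$.

### B.2 Lower bound on the probability

Let $s_*=\log h<0$ and $\mu_0=1-a_0$. The stationary density of one cell with firing rate $\nu$ is (Brunel, 2000)

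$$
\frac{\nu}{\varepsilon D_0}\int_{\max(v,V^R)}^1\exp\frac{(w-\mu_0)^2-(v-\mu_0)^2}{2\varepsilon D_0}\,dw,
$$

and the refractory mass is $\nu\tau$. Normalization shows that $\nu$ is exponentially small and that the law concentrates at $\mu_0$, uniformly over baselines. Hence, with probability at least $1/2$, both cells are nonrefractory at $s_*$ and within $a_0/4$ of $\mu_0$. We condition on such a state, so that $|X(s_*)|\le b(s_*)/4\le Ch$.

Let $A$ be the set of paths on $[s_*,T+1]$ whose two components are bounded in absolute value by $\lambda_0he^{s/2}$. Each component of $(M-M(s_*))/h$ is a Brownian motion with clock at most $D_+e^{2s}$. Brownian paths are Hölder continuous of order $1/4$. Thus $\Pr(M-M(s_*)\in A)\ge1/2$ for a sufficiently large constant $\lambda_0$.

For constants $\lambda_1,\lambda_2$ to be chosen, set

$$
\tilde x(s)=(1-\lambda_1h)\big(x(s)-x(s_*)\big)+\lambda_2\min\big((s-t)^+,h\big),
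$$

and define $\tilde y$ likewise. Suppose that $M-M(s_*)\in(\tilde x,\tilde y)+A$. Until the first spike after $s_*$, and for $s\le t$,

$$
X(s)\le(1-\lambda_1h)\,x(s)+b(s_*)/4+\lambda_0he^{s/2}.
$$

Since $x\le2R\Sigma$, there is a constant $s_1\le0$ such that $x\le b/2$ before $s_1$. We consider three time ranges.

- On $[s_*,s_1]$ we have $he^{s/2}\le h^{1/2}e^s$, so $X<b$ for small $h$.
- On $[s_1,t]$, Lemma 1 gives $b-X\ge\lambda_1hb(s_1)-Ch$. This is positive if $\lambda_1$ is large.
- If no spike occurred by $t+h$, then $X(t+h)\ge b(t)+\lambda_2h-C(1+\lambda_1)h$. This exceeds $b(t+h)$ if $\lambda_2$ is large, which is impossible.

Thus $V$ fires in its bin, and so does $W$.

Half the squared Cameron–Martin norm of $(x,y)$ is $E(p,q)/\varepsilon=I_2/\varepsilon$. The added ramps have bounded slopes and duration $h$, and the inverse correlation matrix has norm at most $1/(1-c_+)$. The corresponding quantity for $(\tilde x,\tilde y)$ is therefore at most $(I_2+Ch)/\varepsilon$. By the second Gaussian fact, the joint firing probability is at least $\frac14e^{-(I_2+Ch)/\varepsilon}$. ∎

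## Appendix C. Proof of Theorem 2(a)

If $K_1\le2$, then almost everywhere

$$
\dot\Sigma/\Sigma\ge2D_-/D_+\ge a_+/a_-\ge\dot b/b .
$$

Thus $\Sigma/b$ is nondecreasing. The constant control $b(t)/\Sigma(t)$ satisfies Lemma 1, and $I_1=G_1$.

Now suppose that $K_2\le2$ and $t'\le t$. For $s\ge t'$,

$$
P(s):=\frac{b(s)-\rho b(t')}{\Sigma(s)-\rho^2\Sigma(t')}
\ge\frac{a_-(e^s-\rho e^{t'})}{D_+(e^{2s}-\rho^2e^{2t'})}
\ge\frac{a_-e^{-s}}{(1+c_+)D_+}
\ge\frac{a_+e^{-s}}{2D_-}\ge\frac{db}{d\Sigma}.
$$

It follows that $P$ is nonincreasing. Take the constant controls $p=P(t)$ and $q=b(t')/\Sigma(t')-\rho p$. Since $p\le P(t')=b(t')/((1+\rho)\Sigma(t'))$, we have $q\ge p>0$.

On $[t',t]$,

$$
x(s)=p\big(\Sigma(s)-\rho^2\Sigma(t')\big)+\rho b(t')\le b(s),
$$

with equality at $t$. Before $t'$ we have $x\le y=q\Sigma+p\Gamma$, and

$$
\frac{\dot y}{y}\ge\frac{2D_-}{(1+c_+)D_+}\ge\frac{a_+}{a_-}\ge\frac{\dot b}{b}.
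$$

As $y(t')=b(t')$, this gives $x\le y\le b$ before $t'$. By Lemma 1, $I_2=\frac12\big(pb(t)+qb(t')\big)=G_2$. The error bounds follow from Theorem 1. ∎

## Appendix D. Lower bounds

By Theorem 1, it suffices to bound errors relative to $I_j$. Write $\beta_0=b(0)/\Sigma(0)$. We choose the baselines as follows.

- For Theorem 2(b) with $j=1$, and for Theorem 4, take $(a_0,D_0)=(a_-,D_+)$. Then $\beta_0=a_-/D_+$.
- For Theorem 2(b) with $j=2$, also take $c_0=c_+$ and fix $t'=0$. Lemma 3 reduces the problem to predicting $I_1^*$, for which $\beta_0=a_-/((1+c_+)D_+)$. We drop the star.

In every case the hypothesis says that $\beta_0<a_+/(2D_-)$. It also implies that at least one of $a$ and $D$ has a nondegenerate range. Call one such parameter *free*.

Choose values in the input ranges with $\beta_1:=a/(2D)>\beta_0$ and with the free parameter in the interior of its range. We hold the other parameter at its chosen value after time $0$. Since $db/d\Sigma=ae^{-s}/(2D)$, there are $\omega>0$ and $t_*\in(0,1]$ such that the free parameter can realize any slopes with

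$$
|db/d\Sigma-\beta_1|\le4\omega\quad\text{on }(0,t_*). \tag{6}
$$

Before time $0$, the function $b-Q\Gamma-r\Sigma$ is concave in $\Sigma$ and starts at zero. If $r+Qc_0>\beta_0$, it is negative at time $0$. For such $r$, negative times can be ignored in the minimum defining $\phi(r,Q)$.

### D.1 Filter models

Keep $c$ constant, and start from the input with $db/d\Sigma=\beta_1+\omega s/t_*$ on $(0,t_*)$. Divide this interval into $N\ge2n$ equal cells. For $\theta\in[-1,1]^N$, add

$$
\theta_k\,\frac\eta N\sin\frac{2\pi Ns}{t_*}
$$

on the $k$th cell to $b$ if $a$ is free, or to $\Sigma$ if $D$ is free. For a small constant $\eta$, these inputs are admissible. They depend affinely on $\theta$.

The $\theta$ that leave all $n$ filters unchanged form a subspace of codimension at most $n$. Choose an extreme point of its intersection with the cube. At least $N-n\ge N/2$ of its coordinates equal $\pm1$.

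Take $t_0=t_*$. The unperturbed function $b-r\Sigma$ has a bounded second derivative on $(0,t_*)$, and the perturbation vanishes at the grid points. Thus $\phi(r,0)$ increases by at most $CN^{-2}$ for every $r\in[0,R]$.

Now let $r$ be a slope attained by the unperturbed curve in a cell with $|\theta_k|=1$. Then $b-r\Sigma$ is within $CN^{-2}$ of its minimum throughout that cell. The perturbation takes both signs there, so it lowers $\phi(r,0)$ by at least $\kappa/N-CN^{-2}$. These values of $r$ have total length at least $\omega/2$.

By (5), the two inputs have exponents $I_1(t_*)$ that differ by at least $\kappa/N-CN^{-2}$. They receive the same prediction. Taking $N$ to be a large fixed multiple of $n$ proves the filter bound in Theorem 2(b). ∎

### D.2 Recovering the past from later spikes

Let $Q_*=(1-c_+)a_-/(eD_+)$.

**Lemma 4.** *Suppose that two inputs agree outside $(0,t_0)$, where $t_0\le1$, and have the same $(b,\Sigma,\Gamma)(t_0)$. Let $P\ge Q_*/2$.*

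*If $Q_*/2\le Q\le Q_*$, there are $t,t'\in[t_0,T_0]$ with*

$$
|I_2(t,t')-\tilde I_2(t,t')|\ge|F(P,Q)-\tilde F(P,Q)|.
$$

*If $Q=0$, the same holds for $I_1$ at some $t\in[t_0,T_0]$.*

*Proof.* We may assume that $F\ge\tilde F$. In the pair case, the choice of $Q_*$ gives $Q\Sigma\le(1-c_+)b$ up to time $1$. Thus Lemma 2 applies in both cases.

Up to $t_0$, take $p$ from Lemma 2 and $q=Q$. Then $x\le b$, with equality $dp$-almost everywhere. Also $y\le Q\Sigma+c_+b\le b$.

Continue with $p=P$ until the first time $t\ge t_0$ at which $x=b$. In the pair case, continue with $q=Q$ until the first time $t'\ge t_0$ at which $y=b$. While a control is on, its path is at least $\frac12Q_*D_-(e^{2s}-e^2)$, whereas $b(s)\le a_+e^s$. Both times are therefore bounded by a constant $T_0\ge1$.

These controls are optimal by Lemma 1. By (4), their value is $S-F(P,Q)$, where $S$ depends only on $P$, $Q$, $t$, $t'$ and data shared by the two inputs. For the second input, use its own control from Lemma 2 with the same $Q$, $t$ and $t'$. This gives $\tilde I\ge S-\tilde F(P,Q)$. ∎

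The next step uses the Borsuk–Ulam theorem, as in the theory of nonlinear widths (DeVore et al., 1989).

Parametrize the curve $(\Sigma,\Gamma,b)$ by $\sigma=\Sigma-\Sigma(0)\in[0,\ell]$, where $\ell=2D_-t_*$. Any polygonal curve whose slopes satisfy (6) and $c_-\le d\Gamma/d\sigma\le c_+$ is realized by an admissible input on an interval $(0,t_0)$ with $t_0\le t_*$. The input depends continuously in $L^1$ on the vertices. Since one of $a$ and $D$ is fixed, the endpoint of the curve determines $t_0$.

**Lemma 5.** *Let $b$ and $\Gamma$ be piecewise linear on a grid of spacing $d$ in $[0,\ell]$, with $|db/d\sigma-\beta_1|\le3\omega$ and $c_-\le d\Gamma/d\sigma\le c_+$. Let $0<\Delta\le\omega/2$. Suppose there are $n+1$ distinct interior grid points $\sigma_k$, and numbers $r_k,Q_k$ with $r_k-\Delta+Q_kc_0\ge\beta_1$, such that $f_k=b-Q_k\Gamma-r_k\Sigma$ satisfies*

$$
f_k(\sigma)-f_k(\sigma_k)\ge4\Delta\,|\sigma-\sigma_k|\quad\text{on }[0,\ell]. \tag{7}
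$$

*If all $Q_k=0$, every reduced model for $I_1$ with $n$ variables has error at least $\Delta^2d$. If all $Q_k\in[Q_*/2,Q_*]$, the same holds for $I_2$.*

*Proof.* For $\theta\in[-1,1]^{n+1}$, add $\Delta d\,\theta_k$ to $b(\sigma_k)$ and interpolate linearly on the grid. The slopes change by at most $2\Delta$, so (6) holds. We use a common input after $t_0$.

By (7), the point $\sigma_k$ is still the minimizer in $\phi_\theta(r,Q_k)$ whenever $|r-r_k|\le\Delta$. For these $r$,

$$
\phi_\theta(r,Q_k)-\phi_{-\theta}(r,Q_k)=2\Delta d\,\theta_k .
$$

The state $z(t_0)$ is a continuous map from the boundary of the cube to $\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at some $\theta$ and $-\theta$.

Choose $k$ with $|\theta_k|=1$. The function $(F_\theta-F_{-\theta})(\cdot,Q_k)$ changes by $4\Delta^2d$ between $r_k-\Delta$ and $r_k+\Delta$. Its absolute value is therefore at least $2\Delta^2d$ at one of these endpoints, which we call $P$. We have $P\ge\beta_1-Q_kc_0\ge Q_*/2$.

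By Lemma 4, the two exponents differ by at least $2\Delta^2d$ at some times in $[t_0,T_0]$. The model makes the same prediction for both. ∎

### D.3 Reduced models: single cell response

Take $N=n+2$ and $d=\ell/N$, keep $c$ constant, and give $b$ the slope $\beta_1+\omega k/N$ on the $k$th cell. For $1\le k\le N-1$, condition (7) holds with

$$
\sigma_k=kd,\qquad Q_k=0,\qquad r_k=\beta_1+\frac{\omega(k+\frac12)}N,\qquad\Delta=\frac{\omega}{8N}.
$$

Lemma 5 gives an error of at least $\omega^2\ell/(64N^3)$. This completes the proof of Theorem 2(b), for both values of $j$. ∎

### D.4 Reduced models: joint response

Let $c_0=(c_-+c_+)/2$ and $\gamma=2\omega/Q_*$. Decrease $\omega$ if necessary so that $c_0\pm\gamma\in[c_-,c_+]$.

Divide $[0,\ell]$ into $N$ rows of $2N$ cells, so that $d=\ell/(2N^2)$. In row $i$, prescribe the following slopes.

| Position | $d\Gamma/d\sigma$ | $db/d\sigma$ |
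|---|---|---|
| cell $k$ of the first half | $c_0+\gamma$ | $\beta_1+\omega\,(i/N+k/N+1)$ |
| second half | $c_0-\gamma$ | $\beta_1+\omega\,(i/N-3/2)$ |

Let $\sigma_*$ be the right endpoint of cell $k_0$ in row $i_0$, where $1\le k_0\le N-1$ and $1\le i_0\le N$. To this point we assign

$$
Q=\frac{Q_*}2\Big(1+\frac{k_0+\frac12}N\Big),\qquad r=\beta_1-Qc_0+\frac{\omega i_0}N .
$$

In units of $\omega/N$, the slope of $f=b-Q\Gamma-r\Sigma$ in row $i$ is

$$
\begin{cases}
(i-i_0)+(k-k_0-\frac12)&\text{in cell $k$ of the first half},\\[2pt]
(i-i_0+\frac12)+(k_0-\frac N2)&\text{in the second half}.
\end{cases}
$$

Write $f=f_1+f_2$ according to the two summands, and let $H$ be the first half of row $i_0$.

The function $f_1$ is constant on $H$ and grows at rate at least $\omega/(2N)$ away from $H$. The slopes of $f_2$ sum to zero over each row, so $f_2$ is periodic. It is convex on first halves and linear on second halves. It therefore has a global minimum at $\sigma_*$, and within $H$ it grows at rate at least $\omega/(2N)$ away from that point.

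It follows that

$$
f(\sigma)-f(\sigma_*)\ge\frac\omega{4N}\,|\sigma-\sigma_*|
$$

on $H$. The same inequality holds where $\operatorname{dist}(\sigma,H)\ge|H|$, because there $|\sigma-\sigma_*|\le2\operatorname{dist}(\sigma,H)$. The remaining points lie in the half rows adjacent to $H$, on which both sides are linear. The inequality thus holds everywhere.

This proves (7) with $\Delta=\omega/(16N)$ at $N(N-1)$ points. Also $r-\Delta+Qc_0\ge\beta_1$. Choose the least $N$ with $N(N-1)>n$. Lemma 5 gives an error of at least

$$
\frac{\omega^2\ell}{512N^4}\ge\kappa n^{-2},
$$

which proves Theorem 4. ∎

## Appendix E. Proof of Theorem 3

It again suffices to approximate $I_j$. Since $I_j$ is bounded, we may assume that $n$ is large.

### E.1 Filter models

Store $b$, $\Sigma$ and $\Gamma$ at the times $\min(t,iT/k)$, $0\le i\le k$. These are $3(k+1)$ linear functionals, and they also form the state of a reduced model. They determine the baseline, and they determine the three functions to within $C/k$ up to time $t$.

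For controls bounded by $R$, the functions $p,q,p^2,q^2,pq$ have uniformly bounded variation. Integration by parts shows that $I_j$ is Lipschitz in $(b,\Sigma,\Gamma)$ for the uniform norm. Any admissible input consistent with the stored values thus predicts $I_j$ to within $C/k$. ∎

### E.2 A nonlinear model for one cell

By (5), we need to track the area under a lower envelope of lines. We combine the classical idea of free-knot approximation with the merging scheme of Bentley and Saxe (1980), which Agarwal et al. (2004) applied to streams of geometric data. For functions on $[0,R]$, write

$$
\|\psi\|=\sup_{0\le r\le r'\le R}\Big|\int_r^{r'}\psi\Big| .
$$

**Lemma 6.** *Let $\mathcal K$ be the set of concave functions on $[0,R]$ that vanish at $0$ and have slopes in $[-1,0]$. There is a continuous encoding of $\mathcal K$ by $3(k+1)$ numbers, and a continuous decoding into $\mathcal K$, with error at most $Ck^{-3}$ in $\|\cdot\|$.*

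*Proof.* For $0\le i\le k$, let $\xi_i=i(R+1)/k$, and let $r_i$ maximize $\psi(r)-\frac12(r-\xi_i)^2$ on $[0,R]$. The $r_i$ depend continuously on $\psi$, and $0=r_0\le\dots\le r_k=R$.

If $r_i<r_{i+1}$, optimality gives $\psi'(r_i+)\le r_i-\xi_i$ and $\psi'(r_{i+1}-)\ge r_{i+1}-\xi_{i+1}$. Hence

$$
(r_{i+1}-r_i)+\big(\psi'(r_i+)-\psi'(r_{i+1}-)\big)\le(R+1)/k .
$$

On each cell, $\psi$ is therefore within $Ck^{-2}$ of its chord.

Encode $\psi$ by the numbers $r_i$, $\psi(r_i)$ and $\int_0^{r_i}\psi$. Two functions with the same code have equal integrals over whole cells, and differ by at most $Ck^{-2}$ pointwise. Their distance is thus at most $Ck^{-3}$. Since $\mathcal K$ is compact, there is a $\delta>0$ such that codes within $\delta$ of each other give a distance of at most $2Ck^{-3}$.

Cover the set of codes by finitely many $\delta$-balls centered at codes of functions $\psi_l\in\mathcal K$. Take a subordinate partition of unity $\chi_l$, and decode $z$ as $\sum_l\chi_l(z)\psi_l$. This function lies in $\mathcal K$ and has the required accuracy. ∎

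After rescaling, a concave function with slopes in an interval of length $w$ can be stored with error $Cwk^{-3}$. This takes three additional numbers: its value at $0$ and the endpoints of the interval.

We also need to merge envelopes. If $\psi_1-\psi_2$ is nondecreasing, then

$$
\int_r^{r'}\min(\psi_1,\psi_2)=\min_{r\le v\le r'}\Big(\int_r^v\psi_1+\int_v^{r'}\psi_2\Big).
$$

If $\tilde\psi_1-\tilde\psi_2$ is also nondecreasing, it follows that

$$
\|\min(\psi_1,\psi_2)-\min(\tilde\psi_1,\tilde\psi_2)\|\le\|\psi_1-\tilde\psi_1\|+\|\psi_2-\tilde\psi_2\| . \tag{8}
$$

The model stores the baseline and the current values of $b$ and $\Sigma$. The times $s\le0$ contribute exactly $\min(0,a_0-rD_0)$ to the envelope $\phi(r,0)$. Let $\Lambda=\lceil3\log_2k\rceil$, and retain only the positive times that are multiples of $T2^{-\Lambda}$. This changes the envelope by at most $Ck^{-3}$.

Each new grid time $s$ forms a block of size one, whose line $b(s)-r\Sigma(s)$ is stored exactly. Whenever two stored blocks have equal size, we decode them, take their minimum, and encode the result as one block. At most $\Lambda+1$ blocks are present at any time.

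The slopes of a stored envelope lie in the range of $-\Sigma$ over its block. These ranges are ordered, so (8) applies to every merge. By induction, a block of $2^i$ times over which $\Sigma$ increases by $w$ has error at most $Ciwk^{-3}$.

To make a prediction, we take the minimum of the stored envelopes and the baseline envelope, and substitute it in (5). By (8), the error is at most $C\Lambda k^{-3}$. All operations are continuous and use only the state and the new input. The number of variables is at most $C\Lambda k$. Taking $k$ of order $n/\log n$ gives the error $Cn^{-3}\log^4n$. ∎
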